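# Estimation of Monotone Functions under Long Memory and Abel Inversion: A Fractional Complementarity Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

When errors are correlated, or a function is observed through an integral operator, the Gaussian maximum likelihood estimator of a monotone function is a projection in a non-diagonal metric, and the max-min formula of isotonic regression is lost. This paper develops the local asymptotic theory of such projections in two equally spaced models. The first is generalized least squares with a regular working covariance, under stationary sub-Gaussian linear errors with any known memory parameter $d<1/2$. The second is least squares over step functions for Abel's equation of order $-d\in(0,1)$ with Gaussian errors. The slopes of the true function are assumed bounded above and away from zero.

The key result is an interior bound on the Lagrange multipliers that is uniform in the size of the problem. It shows that, without smoothing, the estimator attains the Gaussian minimax rates at interior points and uniformly on interior intervals. At interior points of differentiability, the rescaled estimator converges in law to the unique solution of a complementarity system for $(-\Delta)^{1-d}$ driven by fractional noise. The limit depends only on $d$, reduces to Chernoff's law for $d=0$, and has tails $\exp(-\Theta(s^{3-2d}))$.

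## 1 Introduction

Monotone functions often have to be estimated from dependent or indirect measurements. Trends in climate and network data are observed under long-memory noise. Radial profiles in astronomy and stereology are observed through Abel-type transforms [11, 19]. In both situations the Gaussian likelihood leads to a problem of the form

$$\min_{b_1\le\cdots\le b_n}\ (y-b)^T\Sigma^{-1}(y-b),\tag{1}$$

where $\Sigma$ is dense and becomes ill conditioned as $n\to\infty$. We ask for the local convergence rate and the asymptotic distribution of the solution.

For $\Sigma=I$ the solution is Brunk's estimator, whose limit at the rate $n^{1/3}$ is Chernoff's law [7]. The established theory for dependent errors keeps $\Sigma=I$ in the criterion [2, 3, 20]. Similarly, isotonic inverse estimators [10, 11] first invert the operator and then project in a diagonal metric. These choices preserve the convex minorant formula but give up the likelihood. Convex regression, treated by Groeneboom, Jongbloed and Wellner [12], is an instance of (1) with a tridiagonal $\Sigma$. The higher-order theory of Balabdaoui and Wellner [4] was obtained conditionally on a conjecture about spline interpolation.

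Shen and Wang [15] observed that a monotone P-spline solves a problem like (1) with a banded metric. They treated its optimality conditions as a size-dependent complementarity problem, proved a stability estimate uniform in the size, and approximated the problem by a differential complementarity system. Their stability estimate was extended to higher-order constraints in [13]. To our knowledge, no pointwise limit theorem is available for (1) when $\Sigma$ has fractional order.

This paper carries out the program of [15] in the fractional case. There are two obstacles. The limiting operator is nonlocal, so contact points do not split the problem into independent pieces. Moreover, in inverse problems the operator has order greater than two and obeys no maximum principle. We use only its positive definiteness, its off-diagonal decay, and the complementarity condition. For the two models of Section 2, with known $d$ and slopes bounded above and away from zero, the contributions are as follows.

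- The rescaled multipliers satisfy an interior tail bound independent of $n$ (Theorem 3.1). This gives the pointwise rate $n^{-(1-2d)/(3-2d)}$ under stationary errors of fixed size, and $n^{-1/(3+2\beta)}$ for Abel's equation of order $\beta\in(0,1)$. It also gives the uniform rates on interior intervals (Theorem 3.2). For Gaussian errors with the correct covariance these rates are minimax, including the logarithm in the uniform rate (Proposition 4.1).

- A fractional complementarity system on the real line is shown to determine a unique monotone process, for every real $d<1/2$ (Theorem 4.1). This process is the local limit of the estimator at interior points of differentiability (Theorem 4.2). Its marginal laws are non-normal and have different tail exponents for different $d$.

- At such points, a self-normalized error has a limit free of the unknown function, and the short-memory part of the working covariance has no first-order effect (Corollary 4.1).

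Section 2 formulates the estimators and their optimality conditions. Section 3 proves the multiplier bound and the rates. Section 4 obtains the limit distribution. Examples and limitations are discussed in Section 5, and Section 6 concludes.

## 2 Problem Formulation and Optimality Conditions

Fix $d<1/2$ and $L>1$, and put

$$\alpha=1-d,\qquad H=\tfrac12-d>0,\qquad\text{so that}\quad 2\alpha=1+2H .$$

Let $\mathcal F_L$ consist of the functions on $[0,1]$ with $0\le f(0)\le L$ and all difference quotients in $[1/L,L]$. Throughout, $f\in\mathcal F_L$ and $\theta_i=f(i/n)$. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$ or $f$.

For a sequence $u$ on $\mathbb Z$, let $(Du)_i=u_{i+1}-u_i$ and $\hat u(\lambda)=\sum_ku_ke^{-\mathrm ik\lambda}$, $|\lambda|\le\pi$. For a function on $\mathbb R$, $\hat u$ is the Fourier transform. In both cases

$$[u]_s^2=\frac1{2\pi}\int|\lambda|^{2s}|\hat u(\lambda)|^2d\lambda ,$$

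and $\|u\|_p$ is the Lebesgue norm. A superscript $(n)$ denotes a finite section of a convolution operator.

**Model T (trend with stationary errors).** We observe $y_i=\theta_i+\sigma_ne_i$, $1\le i\le n$. Here $\sigma_n=\sigma n^\rho$ with $\sigma>0$ and $0\le\rho<H$; the main case is $\rho=0$. The errors are $e_i=\sum_k\psi_k\varepsilon_{i-k}$, where the $\varepsilon_k$ are i.i.d. sub-Gaussian with mean zero and variance one. Their spectrum $g_0=|\hat\psi|^2$ satisfies

$$|\lambda|^{2d}g_0(\lambda)\le C,\qquad\lim_{\lambda\to0}|\lambda|^{2d}g_0(\lambda)=1 .$$

Choose an even working spectrum $g$, for instance $g_0$. Let $S$ be the convolution operator with symbol $g$, and let $A=DSD^T$. Denote their coefficients by $S_k$ and $A_k$. We assume

$$c\le|\lambda|^{2d}g(\lambda)\le C,\qquad\lim_{\lambda\to0}|\lambda|^{2d}g(\lambda)=1,\qquad|A_k|\le C(1+|k|)^{-1-2\alpha}.\tag{2}$$

The vector $\hat b$ solves (1) with $\Sigma=S^{(n)}$.

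The following standard fact, proved by dyadic decomposition and integration by parts, is useful for checking (2).

> **(S)** If a periodic function is smooth away from $0$ and its $j$th derivative is $O(|\lambda|^{s-j})$ for every $j\ge0$, where $s>0$, then its Fourier coefficients are $O(|k|^{-1-s})$.

Thus (2) holds for $g=|1-e^{\mathrm i\lambda}|^{-2d}g_*$ whenever $g_*$ is smooth, even and positive with $g_*(0)=1$. This includes the ARFIMA spectra.

**Model A (Abel's equation).** Let $0<\beta<1$ and $d=-\beta$. We observe

$$Y_i=\frac1{\Gamma(\beta)}\int_0^{i/n}\Big(\frac in-t\Big)^{\beta-1}f(t)\,dt+\sigma\varepsilon_i,\qquad1\le i\le n,$$

with independent standard normal $\varepsilon_i$. For the step function with value $b_j$ on $((j-1)/n,j/n]$, the vector of these integrals is $n^{-\beta}W^{(n)}b$. Here $W$ is the causal convolution with coefficients

$$W_k=\frac{(k+1)^\beta-k^\beta}{\Gamma(1+\beta)},\qquad k\ge0 .$$

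The vector $\hat b$ minimizes $\|Y-n^{-\beta}W^{(n)}b\|_2$ subject to $0\le b_1\le\cdots\le b_n$. Put $\sigma_n=\sigma n^\beta$.

Replacing $f$ by the step function with values $\theta_j$ changes each $\mathbb EY_i$ by $O(1/n)$. It therefore changes the law of $Y$ by $O(n^{-1/2})$ in total variation. All our assertions allow an exceptional event of vanishing probability, so we assume from now on that $Y=n^{-\beta}W^{(n)}\theta+\sigma\varepsilon$.

In both models the estimator is $\hat f(x)=\hat b_{\lceil nx\rceil}$. Define

$$\nu_n=\sigma_nn^{-H},\qquad\delta_n=\nu_n^{1/(1+H)},\qquad\ell_n=n\delta_n,\qquad m=\frac1{n\sigma_n}=\ell_n^{-1-H}.\tag{3}$$

Both $\delta_n$ and $1/\ell_n$ decay as powers of $n$, and $\sigma_n\ell_n^{-H}=\delta_n$. In Model A, $\nu_n=\sigma n^{-1/2}$.

**Lemma 2.1.** *In Model A, the causal inverse $V$ of $W$ satisfies*

$$|V_k|\lesssim(1+k)^{-\alpha},\qquad|V_{k+1}-V_k|\lesssim(1+k)^{-1-\alpha},$$

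*and $g=|\hat V|^2$ satisfies (2).*

*Proof.* The $W_k$ decrease strictly to zero. Hence

$$(1-\zeta)\sum_kW_k\zeta^k=W_0-\sum_{k\ge1}(W_{k-1}-W_k)\zeta^k$$

has no zero in the closed unit disk other than $\zeta=1$. The Lipschitz summation formula gives

$$\sum_kW_ke^{-ks}=(e^s-1)\sum_{j\in\mathbb Z}(s+2\pi\mathrm ij)^{-\alpha},\qquad\operatorname{Re}s>0 .$$

So $\sum V_k\zeta^k$ extends continuously to the closed disk, and $\hat V$ is smooth and nonzero away from $0$. Near $0$,

$$\hat V(\lambda)=(\mathrm i\lambda)^\beta\,\frac{\mathrm i\lambda}{e^{\mathrm i\lambda}-1}\,\big(1+(\mathrm i\lambda)^\alpha h(\lambda)\big)^{-1}$$

with $h$ analytic. Apply (S) to $\hat V$, to $(e^{\mathrm i\lambda}-1)\hat V$, and to the squared modulus of the latter. $\square$

In Model A we extend $\varepsilon$ to an i.i.d. sequence on $\mathbb Z$ and set $e=V\varepsilon$, $S=VV^T$, $A=DSD^T$ and $g_0=g$. The two sets of optimality conditions then take the same form.

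**Lemma 2.2.** *There is $z\ge0$, supported in $\{0,\dots,n-1\}$, such that*

$$\hat b_i=\theta_i+\sigma_n(e+SD^Tz+r)_i,\qquad1\le i\le n.\tag{4}$$

*With $\mu=D\hat b/\sigma_n$, $p=D\theta/\sigma_n$ and $\xi=De$, we have $m/L\le p_i\le Lm$ and*

$$0\le z_i\ \perp\ \mu_i=(Az+p+\xi+Dr)_i\ge0,\qquad1\le i<n.\tag{5}$$

*In Model T, $z_0=0$ and $r=0$. In Model A, with $\Delta=W^{(n)}(\hat b-\theta)/\sigma_n$,*

$$z_i=\langle W^{(n)}\mathbf 1_{(i,n]},\Delta-\varepsilon\rangle,\qquad r_i=-\sum_{l\le0}V_{i-l}(\varepsilon+V^TD^Tz)_l .\tag{6}$$

*Proof.* In Model T, the Karush–Kuhn–Tucker conditions read $(S^{(n)})^{-1}(\hat b-y)=\sigma_nD^Tz$ and $0\le z\perp D\hat b\ge0$. This gives (4).

In Model A they read $(W^{(n)})^T(\Delta-\varepsilon)=(z_{j-1}-z_j)_{j=1}^n$, with the same complementarity and with $z_0$ the multiplier of $b_1\ge0$. Summing over $j>i$ gives the formula for $z_i$. Inverting the triangular matrix gives $\Delta_l=(\varepsilon+V^TD^Tz)_l$ for $1\le l\le n$, and applying $V^{(n)}$ gives (4).

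In both models, differencing (4) gives (5). $\square$

We also need estimates for test functions. For $\varphi\in C_c^\infty(\mathbb R)$, a center $x\in\mathbb R$ and $\ell\ge1$, put $\varphi_\ell(i)=\ell^{-1}\varphi((i-x)/\ell)$. Summation by parts gives $|\hat\varphi_\ell(\lambda)|\le C_k(1+\ell|\lambda|)^{-k}$ for all $k$. Since $A_k=2S_k-S_{k-1}-S_{k+1}$ and $S_k\to0$, condition (2) implies

$$|S_{k+1}-S_k|\lesssim(1+|k|)^{-2\alpha},\qquad|S_k|\lesssim(1+|k|)^{-2H}.\tag{7}$$

Consequently

$$[\varphi_\ell]_\alpha\lesssim\ell^{-1-H},\qquad\operatorname{Var}\langle\varphi_\ell,e\rangle\lesssim\ell^{-2H},\qquad|(DS\varphi_\ell)_i|\lesssim(\ell+|i-x|)^{-2\alpha}.\tag{8}$$

The last bound follows from Fourier inversion when $|i-x|\le C\ell$, and from (7) otherwise.

## 3 A Uniform Bound on the Multipliers

For $0<a<1/2$, let $I_a=[an,(1-a)n]\cap\mathbb Z$.

**Theorem 3.1.** *In Model T or A, fix $a\in(0,1/2)$. There are events $\Omega_n$, with $\mathbb P(\Omega_n)\to1$ uniformly over $\mathcal F_L$, such that for all large $n$, all $i_0\in I_{a/2}$ and all $s\ge1$,*

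$$\mathbb P\Big(\Omega_n\cap\Big\{\max_{|i-i_0|\le s\ell_n}z_i>Cs^{2\alpha}\ell_n^H\Big\}\Big)\le C\exp(-cs^{2+2H}).$$

The proof has three steps. Subsection 3.1 proves a deterministic energy inequality. It implies that $z$ cannot have a peak at a scale where the trend dominates the noise. Subsection 3.2 gives crude global bounds. Subsection 3.3 lowers a barrier onto $z$ until it touches. The touching point is a peak, and the crude bounds place it in the interior, so the noise must be unusually large there.

### 3.1 A Local Energy Inequality

Lemmas 3.1 and 3.2 cover two settings at once: $\mathbb Z$ with counting measure and the operator $A$ above, and $\mathbb R$ with $A=(-\Delta)^\alpha$. In both, $A$ is symmetric, $\langle v,Av\rangle\asymp[v]_\alpha^2$, and the kernel of $A$ is $O(|t-t'|^{-1-2\alpha})$ off the diagonal.

Fix a smooth nonincreasing $\chi_*$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1/2,\infty)$. For $s,w>0$ set $\chi_{s,w}(t)=\chi_*((|t|-s)/w)$. Let $\eta=\min(H,1)/2$.

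**Lemma 3.1.** *Let $v$ be integrable with $[v]_\alpha<\infty$, let $w>0$, and put $M=w^H[v]_\alpha+w^{-1}\|v\|_1$. Then*

(a) $|v(t)|\lesssim M$ *and* $|v(t)-v(t')|\lesssim M(|t-t'|/w)^\eta$;

(b) $[\chi_{s,w}v]_\alpha^2\lesssim[v]_\alpha^2+w^{-1-2\alpha}\|v\|_1^2$, *uniformly in $s$ and $w$.*

*Proof.* For (a), split the inversion integral at $|\lambda|=1/w$. Use $|\hat v|\le\|v\|_1$ at low frequencies and the Cauchy–Schwarz inequality at high frequencies. For the increments, use also $|e^{\mathrm i\lambda t}-e^{\mathrm i\lambda t'}|\le2|\lambda(t-t')|^\eta$.

For (b), consider the squared norms $\int(w^{-2}+\lambda^2)^k|\hat v|^2$. For integer $k\ge0$, the Leibniz rule for derivatives or differences shows that multiplication by $\chi_{s,w}$ is bounded in this norm, uniformly in $s$ and $w$. Interpolation of weighted $L^2$ spaces [6, Theorem 5.4.1] extends this to $k=\alpha$. Splitting again at $|\lambda|=1/w$ gives (b). $\square$

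Define the weighted average

$$T_R(u)=R^{2\alpha}\int|u(t)|\,(R+|t|)^{-1-2\alpha}dt .$$

The next lemma is a Caccioppoli inequality with a tail term. Such inequalities are familiar for positive jump kernels with $\alpha<1$ [9]. Here the kernel has no sign, and we compensate by averaging over many cutoffs before the usual absorption argument.

**Lemma 3.2.** *Let $R\ge1$ and $T_R(u)<\infty$. On $\mathbb R$, assume also that $u$ is locally in the Sobolev space of order $\alpha$ and that $Au$ is a locally finite measure. Suppose that, for constants $m_0,F\ge0$,*

$$u\,Au+m_0|u|\le F\quad\text{on }[-4R,4R].$$

*Then, with $\chi=\chi_{R,R}$,*

$$[\chi u]_\alpha^2+m_0\|\chi u\|_1\le CQ,\qquad Q:=RF+R^{-2H}T_R(u)^2 .$$

*Proof.* Let $w\le R$ and $s+w\le4R$. Let $\tilde\chi$ be any of our cutoffs that equals $1$ on $[-s-w,s+w]$. If $\chi_{s,w}(t)\ne0$ and $\tilde\chi(t')\ne1$, then $|t-t'|\gtrsim(w/R)(R+|t'|)$. Also $\int_{-4R}^{4R}|u|\lesssim RT_R(u)$. Test the hypothesis with $\chi_{s,w}$, and estimate $A((1-\tilde\chi)u)$ by the kernel bound. This gives

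$$\langle\chi_{s,w}u,A(\tilde\chi u)\rangle+m_0\|\chi_{s,w}u\|_1\le C(R/w)^{1+2\alpha}Q.\tag{9}$$

For an integer $N$ to be chosen and $k\ge0$, put

$$s_k=(3-2^{-k})R,\quad w_k=\frac{s_{k+1}-s_k}{N+1},\quad E_k=[\chi_{s_k,w_k}u]_\alpha^2,\quad Q_k=(R/w_k)^{1+2\alpha}Q .$$

Fix $k$. Let $u_j=\chi_{s_k+jw_k,w_k}u$ for $1\le j\le N$, and let $\bar u=N^{-1}\sum_ju_j$.

Each $u_j$ is obtained by multiplying $\chi_{s_{k+1},w_{k+1}}u$ by a cutoff of width $w_k$. Lemma 3.1(b) therefore gives $\langle u_j,Au_j\rangle\le C(E_{k+1}+Q_k)$. For $j<l$, (9) gives the one-sided bound $\langle u_j,Au_l\rangle\le CQ_k$. Expanding the quadratic form yields

$$\langle\bar u,A\bar u\rangle\le CE_{k+1}/N+CQ_k .$$

Since $\chi_{s_k,w_k}u=\chi_{s_k,w_k}\bar u$, another application of Lemma 3.1(b) gives

$$E_k\le(C_1/N)E_{k+1}+C_1Q_k,$$

where $C_1$ is independent of $N$ and $k$.

Choose $N\ge2^{2+2\alpha}C_1$. By Lemma 3.1(b), $E_k=O(2^{(1+2\alpha)k})$ for the given $u$. Iterating the last inequality thus gives $E_0\le CQ$. Lemma 3.1(b) then gives $[\chi u]_\alpha^2\le CQ$. Finally, apply (9) with $s=w=R$ and $\tilde\chi=\chi_{s_0,w_0}$. Its first term is $O(Q)$ by the Cauchy–Schwarz inequality, so $m_0\|\chi u\|_1\le CQ$. $\square$

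We now return to $\mathbb Z$.

**Lemma 3.3.** *For each $\gamma\in(0,1/2)$ there is $\kappa\in(0,1)$ with the following property. Let $R\ge1$ and $Z=\kappa mR^{2\alpha}$. Suppose that for all $i\in\mathbb Z$,*

$$0\le z_i\le Z(1+|i|/R)^{2\alpha-\gamma},\qquad|X_i|\le\kappa Z(1+|i|/R)^{1/2},$$

*and that for $|i|\le4R$,*

$$0\le z_i\perp\mu_i=(A(z+X)+q)_i\ge0,\qquad m/(2L)\le q_i\le2Lm .$$

*Then $z_0\le Z/2$.*

*Proof.* Let $u=z+X-3\kappa Z$. Then $T_R(u)\le CZ$, with $C$ independent of $\kappa$. On $|i|\le4R$ we have $u\mu=(X-3\kappa Z)\mu\le0$ and $u\ge-6\kappa Z$. Since $A$ annihilates constants, $uAu\le-qu$ there. Hence

$$uAu+\frac m{2L}|u|\le24L\kappa mZ=24LR^{-2\alpha}Z^2 .$$

Lemma 3.2 gives $[\chi u]_\alpha\le CR^{-H}Z$ and $\|\chi u\|_1\le C\kappa RZ$. By Lemma 3.1(a) with $w=\kappa^{1/2}R$,

$$z_0\le|u_0|+4\kappa Z\le C(\kappa^{H/2}+\kappa^{1/2})Z .$$

This is at most $Z/2$ when $\kappa$ is small. $\square$

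### 3.2 Crude Global Bounds

**Proposition 3.1.** *Fix $a\in(0,1/2)$. There are $\gamma\in(0,1/2)$ and events $\Omega_n$, with $\mathbb P(\Omega_n)\to1$ uniformly over $\mathcal F_L$, on which*

$$\|z\|_\infty\le m\,n^{2\alpha-2\gamma},\tag{10}$$

$$n^{-2\alpha}\|z\|_1+\max_{i\in I_{a/4}}\big(|r_i|+n|(Dr)_i|\big)\le n^{-\gamma}\ell_n^{-H}.\tag{11}$$

*Proof.* Note that $mn^{2\alpha}=n^H/\nu_n$ and $\ell_n^{-H}=n^{-H}\delta_n^{-H}$.

*Model T.* Let $B$ be the backward shift, and let $u$ be supported in $[1,n-1]$. The coefficients of $(1-B)^{-\alpha}$ are $O((1+k)^{\alpha-1})$. The identity $u=(1-B)^{-\alpha}(1-B)^\alpha u$ and its reflection give, by the Cauchy–Schwarz inequality,

$$|u_i|\lesssim d_i^H[u]_\alpha,\qquad d_i=\min(i,n-i).\tag{12}$$

Let $A^{(n)}$ be the section of $A$ on $[1,n-1]$, and set $X=(A^{(n)})^{-1}\xi$, extended by zero. Since $g_0\lesssim g$, (12) gives

$$\operatorname{Var}X_i\lesssim\big((A^{(n)})^{-1}\big)_{ii}\lesssim d_i^{2H}.$$

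A linear form in the $\varepsilon_k$ has sub-Gaussian norm at most a constant times its standard deviation. So, with probability tending to one, $|X_i|\le Cd_i^H\sqrt{\log n}$ for all $i$.

Take a smooth $\varphi\ge0$, supported in $(1/4,2)$ and equal to $1$ on $[1/2,1]$. Define

$$\bar X_i=C\sqrt{\log n}\sum_ss^H\big(\varphi(i/s)+\varphi((n-i)/s)\big),$$

where $s$ runs over the numbers $n2^{-k}\ge1$ with $k\ge1$. Then $\bar X\ge|X|$, $\bar X$ is supported in $[1,n-1]$, and $\|\bar X\|_\infty\lesssim n^H\sqrt{\log n}$. By (8), $[\bar X]_\alpha\lesssim(\log n)^{3/2}$.

Put $v=z+X$. On $[1,n-1]$ we have $\mu=Av+p$, and $\langle\mu,v-\bar X\rangle=\langle\mu,X-\bar X\rangle\le0$. Therefore

$$\tfrac12\langle v,Av\rangle+\langle p,z\rangle\le\tfrac12\langle\bar X,A\bar X\rangle+2\langle p,\bar X\rangle\lesssim\nu_n^{-1}\sqrt{\log n}.$$

Since $p_i\ge m/L$, this gives $\|z\|_1\lesssim n^{1+H}\sqrt{\log n}$. With (12) it also gives $\|z\|_\infty\lesssim n^H\nu_n^{-1/2}\log n$. Both (10) and (11) follow for small $\gamma$.

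*Model A.* We first bound $\Delta$ by the usual block argument for isotonic regression (cf. [5]). The vectors $u=W^{(n)}\theta/\sigma_n$ and $u+\Delta$ are nondecreasing, $u$ is bounded, and the projection inequality gives $\|\Delta\|_2^2\le\langle\varepsilon,\Delta\rangle$.

There is a vector $\bar u$, constant on each of $O(n^{1/3})$ blocks, with $\|u-\bar u\|_2\lesssim n^{1/6}$. The vector $u+\Delta-\bar u$ lies in the cone of vectors that are nondecreasing on each block. Let $\Pi$ be the projection onto this cone. The statistical dimension of the monotone cone in $\mathbb R^k$ is $\sum_{j\le k}1/j$ [1], so $\mathbb E\|\Pi\varepsilon\|_2^2\lesssim n^{1/3}\log n$. Moreover,

$$\|\Delta\|_2^2\le\|\Pi\varepsilon\|_2\big(\|\Delta\|_2+\|u-\bar u\|_2\big)+\langle\varepsilon,\bar u-u\rangle .$$

Thus $\|\Delta\|_2\le M_n:=n^{1/6}\log n$ with probability tending to one. We may also require that each of the $O(n)$ fixed linear forms in $\varepsilon$ used below is, in absolute value, at most $M_n$ times its standard deviation.

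Fix $\beta'$ with $\beta<\beta'<\min(1,H)$. The $l$th entry of $W^{(n)}\mathbf 1_{[1,j]}$ is $O(l^\beta\min(1,j/l))$, so this vector has norm $O(n^H(j/n)^{\beta'})$. By (6),

$$\|z\|_\infty\lesssim n^HM_n,\qquad|z_j-z_0|\lesssim n^HM_n\min(1,j/n)^{\beta'}\quad(j\ge1).$$

For $j\ge0$ put $P_{ij}=\sum_{l\le0}V_{i-l}V_{j-l}$, and note that $P_{i0}=S_i$. Summation by parts in (6) gives

$$r_i=-\sum_{l\le0}V_{i-l}\varepsilon_l+z_0S_i-\sum_{j\ge1}(z_j-z_0)(P_{i,j+1}-P_{ij}).$$

For $i\asymp n$, the first sum has standard deviation $O(n^{-H})$. Also $|S_i|\lesssim n^{-2H}$ by (7), and $|P_{i,j+1}-P_{ij}|\lesssim n^{-\alpha}j^{-\alpha}$ by Lemma 2.1. Since $\beta'>\alpha-1>0$, we obtain $|r_i|\lesssim n^{-H}M_n$. Differencing in $i$ gains a factor $1/n$ in each of the three estimates.

The left side of (11) is therefore $O(n^{-H}M_n)$. Finally, $\delta_n^{-H}\asymp n^{(2\beta+1)/(4\beta+6)}$ and $1/\nu_n\asymp n^{1/2}$. Both exponents exceed $1/6$, which proves (10) and (11) for small $\gamma$. $\square$

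### 3.3 Proof of Theorem 3.1

We first split the noise at a given scale.

**Lemma 3.4.** *For $R\ge1$ there are stationary sequences $X^R$ and $\zeta^R$ with $\xi=AX^R+\zeta^R$ almost surely. For every interval $J$ of length $R$ and every $s\ge0$,*

$$\mathbb P\Big(\max_{i\in J}\big(R^{-H}|X_i^R|+R^{1+H}|\zeta_i^R|\big)>s\Big)\le Ce^{-cs^2}.$$

*The increment $R^{-H}(X_i^R-X_j^R)$ has sub-Gaussian norm $O((|i-j|/R)^\eta)$.*

*Proof.* Obtain $\zeta^R$ and $X^R$ by filtering $\xi$ with $\mathbf 1\{|\lambda|\le1/R\}$ and $\mathbf 1\{|\lambda|>1/R\}/\hat A(\lambda)$, respectively. The spectrum of $\xi$ is $O(|\lambda|^{2\alpha})$, and $\hat A\asymp|\lambda|^{2\alpha}$. Hence $R^{-H}X^R$ and $R^{1+H}\zeta^R$ have variances $O(1)$ and increment variances $O((|i-j|/R)^{2\eta})$. All these variables are linear forms in the $\varepsilon_k$, so the corresponding sub-Gaussian bounds hold. Dudley's inequality [18, Theorem 8.1.6] gives the bound on the maximum. $\square$

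Take $\gamma$ and $\Omega_n$ from Proposition 3.1, and $\kappa$ from Lemma 3.3. For $t\ge1$ put $R_t=t\ell_n$. Let $\mathcal E_t$ be the event that, for all $j\in\mathbb Z$,

$$R_t^{-H}|X_j^{R_t}|+R_t^{1+H}|\zeta_j^{R_t}|\le c_1t^{1+H}\Big(1+\frac{|j-i_0|}{tR_t}\Big)^{1/2}.$$

The small constant $c_1$ is chosen below. Summing Lemma 3.4 over intervals of length $R_t$ gives $\mathbb P(\mathcal E_t^c)\le C\exp(-ct^{2+2H})$. It therefore suffices to bound $z$ on $\Omega_n\cap\bigcap_{k\ge0}\mathcal E_{2^ks}$.

Consider the barriers

$$B_\ell(j)=\kappa m\,\ell^\gamma(\ell+|j-i_0|)^{2\alpha-\gamma}.$$

They increase continuously to infinity with $\ell$. Let $\ell\ge s\ell_n$ be the smallest value for which $z\le B_\ell$ on $\mathbb Z$. We claim that $\ell=s\ell_n$. Since $m\ell_n^{2\alpha}=\ell_n^H$, the claim proves the theorem. This way of selecting a point and a scale is related to the doubling argument of [14].

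Suppose $\ell>s\ell_n$. As $z$ has finite support, $z_i=B_\ell(i)$ for some $i$. Put $\varrho=\ell+|i-i_0|$, and define $R$ by $R^{2\alpha}=\ell^\gamma\varrho^{2\alpha-\gamma}$. Then

$$Z:=z_i=\kappa mR^{2\alpha},\qquad\ell\le R\le\varrho\le R^2/\ell_n,$$

and for all $j$,

$$z_j\le B_\ell(j)\le Z(1+|j-i|/R)^{2\alpha-\gamma}.$$

By (10), $\kappa\varrho^{2\alpha-\gamma}\le n^{2\alpha-2\gamma}$. Thus $\varrho=o(n)$, and every $j$ with $|j-i|\le4R$ lies in $I_{a/4}$.

Choose $t=2^ks$ with $R_t\le R<2R_t$. Then $|i-i_0|\le4tR_t$. Since $t^{1+H}=mR_t^{1+H}$, the event $\mathcal E_t$ gives

$$|X_j^{R_t}|\le3c_1mR^{2\alpha}(1+|j-i|/R)^{1/2},\qquad|\zeta_j^{R_t}|\le3c_1m(1+|j-i|/R)^{1/2}.$$

Equation (5) reads $\mu=A(z+X^{R_t})+q$ with $q=p+Dr+\zeta^{R_t}$. By (11), $Dr=o(m)$ on $I_{a/4}$. So if $c_1$ is small in terms of $\kappa$ and $L$, Lemma 3.3 applies with center $i$. It gives $z_i\le Z/2$, a contradiction. $\square$

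### 3.4 Implications of the Multiplier Bound

**Theorem 3.2.** *In Model T or A, fix $a\in(0,1/2)$. Uniformly over $f\in\mathcal F_L$, $x\in[a,1-a]$ and $1\le s\le\log n$,*

$$\mathbb P\big(|\hat f(x)-f(x)|>Cs\delta_n\big)\le C\exp(-cs^{3-2d})+o(1).\tag{13}$$

*Moreover, uniformly over $\mathcal F_L$,*

$$\mathbb P\Big(\sup_{[a,1-a]}|\hat f-f|>C\delta_n(\log n)^{1/(3-2d)}\Big)\to0.\tag{14}$$

*Proof.* By Theorem 3.1, the variables $\ell_n^{-H}z_i\mathbf 1_{\Omega_n}$, $i\in I_{a/2}$, are uniformly bounded in the exponential Orlicz norm of exponent $(2+2H)/(2\alpha)>1$. So is every convex combination of them. In particular,

$$\mathbb E(z_i\mathbf 1_{\Omega_n})\lesssim\ell_n^H,\qquad i\in I_{a/2}.\tag{15}$$

Let $i_0=\lceil nx\rceil$ and $\ell=s\ell_n$. Take $\varphi\ge0$ supported in $(0,1)$ with integral one, and center $\varphi_\ell$ at $i_0$. On its support, monotonicity gives $\hat b_{i_0}-\theta_{i_0}\le\hat b_i-\theta_i+Ls\delta_n$. Average this inequality and use (4), (8) and (11). On $\Omega_n$ we get

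$$\frac{\hat b_{i_0}-\theta_{i_0}}{\delta_n}\le Cs+C\ell_n^H|\langle\varphi_\ell,e\rangle|+C\ell_n^H\sum_{i\in I_{a/2}}\frac{z_i}{(\ell+|i-i_0|)^{2\alpha}} .$$

The second term has sub-Gaussian norm $O(s^{-H})$. The third is at most $Cs^{-2H}$ times a convex combination of the $\ell_n^{-H}z_i$. On $\Omega_n$, each of them therefore exceeds $Cs$ with probability at most $C\exp(-cs^{2+2H})$.

Reflecting $\varphi$ gives the lower bound. Since $2+2H=3-2d$ and $1/n=o(\delta_n)$, (13) follows. A union bound over $i_0$ within $\Omega_n$ gives (14). $\square$

## 4 Asymptotic Distribution of the Estimator

As in [12], we prove tightness and then identify the limit through a uniqueness theorem. Both steps use Lemma 3.2.

### 4.1 The Fractional Complementarity System

For $\varphi\in C_c^\infty(\mathbb R)$, let $J\varphi$ be the function with Fourier transform $\mathrm i\lambda|\lambda|^{-2d}\hat\varphi$. Then $|J\varphi(t)|\lesssim(1+|t|)^{-2\alpha}$.

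Call a pair $(G,z)$ of functions on $\mathbb R$ *admissible* if $G$ is nondecreasing and right continuous, $z$ is continuous, and

$$z\ge0,\qquad\int z\,dG=0,\qquad\int z(t)(1+|t|)^{-1-H}dt<\infty.\tag{16}$$

Its *input* is the distribution $\mathcal N$ defined by

$$\int(G(t)-t)\varphi(t)\,dt=\mathcal N(\varphi)+\int z\,J\varphi,\qquad\varphi\in C_c^\infty(\mathbb R).\tag{17}$$

Differentiating (17) gives the continuous counterpart of (5):

$$0\le z\ \perp\ G'=(-\Delta)^{1-d}z+1+\mathcal N'\ge0 .$$

This is a fractional obstacle problem (cf. [16]) with rough data and no upper restriction on the order. A random input is called *fractional noise of index $d$* if $\mathcal N(\varphi)\sim N(0,[\varphi]_{-d}^2)$ for every $\varphi$.

**Theorem 4.1.** *Let $d<1/2$.*

(a) *Two admissible pairs with the same input have the same $G$.*

(b) *There is a random admissible pair whose input is fractional noise of index $d$. The law of its first component $G_d$ is unique. The process $G_d(t)-t$ is stationary, and $Z_d=G_d(0)$ is symmetric.*

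(c) $-\log\mathbb P(Z_d>s)\asymp s^{3-2d}$ *as $s\to\infty$.*

Parts (b) and (c) are proved in Subsections 4.2 and 4.3.

*Proof of (a).* Let $v=z_1-z_2$ and $A=(-\Delta)^\alpha$. Then $Av=dG_1-dG_2$, and

$$v\,Av=-z_1\,dG_2-z_2\,dG_1\le0 .$$

Since $\alpha>1/2$, measures have local Sobolev regularity $-\alpha$. The distant part of $v$ contributes a smooth function to $Av$. Interior elliptic regularity therefore shows that $v$ has local Sobolev regularity $\alpha$. Lemma 3.2 with $m_0=F=0$ gives

$$[\chi_{R,R}v]_\alpha\lesssim R^{-H}T_R(v)\le\int|v(t)|(R+|t|)^{-1-H}dt\longrightarrow0\qquad(R\to\infty).$$

Hence $\langle v,A\varphi\rangle=\lim_R\langle\chi_{R,R}v,A\varphi\rangle=0$ for every $\varphi$, so $G_1-G_2$ is constant.

Now test (17) with $R^{-1}\varphi(\cdot/R)$, where $\int\varphi=1$. The constant is bounded in absolute value by $C\int|v(t)|(R+|t|)^{-2\alpha}dt$, which tends to zero. $\square$

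### 4.2 Convergence to the Limit System

**Theorem 4.2.** *In Model T or A, let $f\in\mathcal F_L$ be differentiable at $x_0\in(0,1)$, and put $h_n=(\nu_n/f'(x_0))^{1/(1+H)}$. Then*

$$G^n(t)=\frac{\hat f(x_0+h_nt)-f(x_0)}{f'(x_0)\,h_n}$$

*converges in law to $G_d$, both in $L^1_{\rm loc}(\mathbb R)$ and in finite-dimensional distributions. In particular,*

$$\frac{\hat f(x_0)-f(x_0)}{\big(\nu_n^2\,f'(x_0)^{1-2d}\big)^{1/(3-2d)}}\ \longrightarrow\ Z_d\quad\text{in distribution}.$$

Here $\hat f$ is extended by constants outside $(0,1]$.

*Proof of Theorem 4.2 and Theorem 4.1(b).* Put $\ell=nh_n\asymp\ell_n$ and $t_i=(i-nx_0)/\ell$. Let $z^n$ interpolate the values $z^n(t_i)=\ell^{-H}z_i$ linearly. Then $G^n(t_i)=\ell^H(\hat b_i-f(x_0))/\sigma_n$, and $z^n$ vanishes at the jumps of $G^n$. Fix $a<\min(x_0,1-x_0)$.

*Step 1: tightness.* By (13), $G^n(t)$ is tight for each $t$. By Helly's theorem, $G^n$ is tight in $L^1_{\rm loc}$.

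Fix $T\ge1$, let $R=T\ell$, and place the origin at $\lceil nx_0\rceil$. Put

$$u=z+X^R-\max_{|i|\le4R}|X_i^R|,\qquad q=p+Dr+\zeta^R .$$

As in Lemma 3.3, $uAu\le-qu$ on $|i|\le4R$. Theorem 3.1, Lemma 3.4 and (11) show that $\max|u|=O_p(\ell^H)$ and $\max|q|=O_p(\ell^{-1-H})$ on this interval. With (15), they also give $T_R(u)=O_p(\ell^H)$.

Lemma 3.2 now yields $[\chi u]_\alpha=O_p(1)$. By Lemma 3.1(a), the rescaled $\ell^{-H}u$ has a tight Hölder norm on $[-T,T]$. The rescaled $\ell^{-H}X^R$ is tight by Lemma 3.4 and Kolmogorov's criterion. Hence $z^n$ is tight in $C(\mathbb R)$.

*Step 2: limit points are admissible.* Let $(G,z)$ be a subsequential limit in law, with $G$ right continuous. Under a Skorokhod representation, $z^n\to z$ locally uniformly and $dG^n\to dG$ vaguely. So $z\ge0$ and $\int z\,dG=0$. By (15) and Fatou's lemma, $\sup_t\mathbb Ez(t)<\infty$. This gives the last condition in (16) almost surely.

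*Step 3: the input.* Center $\varphi_\ell$ at $nx_0$, and pair (4) with $\ell^H\varphi_\ell/\sigma_n$. Differentiability at $x_0$ and (11) give

$$\int(G^n(t)-t)\varphi(t)\,dt=\ell^H\langle\varphi_\ell,e\rangle+\frac1\ell\sum_iz^n(t_i)\,\ell^{2\alpha}(DS\varphi_\ell)_i+o_p(1).\tag{18}$$

By Fourier inversion, (2) and dominated convergence,

$$\sup_i\big|\ell^{2\alpha}(DS\varphi_\ell)_i-J\varphi(t_i)\big|\to0 .$$

We next bound the distant terms in (18). By (8) and (15), those with $i\in I_{a/2}$ and $|t_i|>T$ have total expected absolute value $O(T^{-2H})$ on $\Omega_n$. By (8) and (11), those with $i\notin I_{a/2}$ contribute $o(1)$ on $\Omega_n$. Letting $n\to\infty$ and then $T\to\infty$, we conclude that $\ell^H\langle\varphi_\ell,e\rangle$ converges in law, jointly with $(G^n,z^n)$, to the input $\mathcal N(\varphi)$ of $(G,z)$.

The variable $\ell^H\langle\varphi_\ell,e\rangle$ is a linear form in the $\varepsilon_k$. Its variance tends to $[\varphi]_{-d}^2$. Its coefficients are bounded by

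$$\ell^H\int|\hat\varphi_\ell|\,g_0^{1/2}\lesssim\ell^{-1/2}.$$

By Lindeberg's theorem, $\mathcal N$ is fractional noise of index $d$. Model T is available for every $d<1/2$, so this proves existence in Theorem 4.1(b).

*Step 4: uniqueness in law.* We use the Yamada–Watanabe coupling. An input is determined by its values on a countable dense set of test functions. By the gluing lemma, any two random admissible pairs with fractional noise inputs can be realized on one probability space with the same input. By Theorem 4.1(a), their first components then agree. Thus the law of $G_d$ is unique, and the whole sequence $G^n$ converges to it.

The pairs $(G(\cdot+s)-s,\,z(\cdot+s))$ and $(-G(-\cdot),\,z(-\cdot))$, in right continuous versions, are again admissible with fractional noise inputs. The first gives stationarity. A monotone process has at most countably many fixed discontinuities, so by stationarity $G_d$ has none. The second pair then gives the symmetry of $Z_d$.

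Finally, convergence of monotone functions in $L^1_{\rm loc}$ implies convergence at continuity points of the limit. This proves finite-dimensional convergence. $\square$

The unknown derivative can be removed by a data-driven local scale, an idea used for isotonic regression in [8].

**Corollary 4.1.** *Assume the conditions of Theorem 4.2.*

(a) *Let $\hat h=\inf\{h>0:\hat f(x_0+h)-\hat f(x_0-h)\ge\nu_nh^{-H}\}$. Then*

$$\nu_n^{-1}\hat h^H\big(\hat f(x_0)-f(x_0)\big)\longrightarrow\tau^HZ_d\quad\text{in distribution},$$

*where $\tau=\inf\{t>0:G_d(t)-G_d(-t)\ge t^{-H}\}$. This limit depends only on $d$.*

(b) *In Model T, estimators computed from two working spectra satisfying (2) differ at $x_0$ by $o_p(\delta_n)$.*

*Proof.* (a) We have $\hat h/h_n=\inf\{t>0:G^n(t)-G^n(-t)\ge t^{-H}\}$. The function $G_d(t)-G_d(-t)-t^{-H}$ is strictly increasing and negative near $0$. By stationarity it is almost surely positive for large $t$. Under a Skorokhod representation, therefore, $\hat h/h_n\to\tau$ and $G^n(0)\to Z_d$. The statistic equals $(\hat h/h_n)^HG^n(0)$.

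(b) The two rescaled pairs are jointly tight. By Step 3, their limits have the same input. Apply Theorem 4.1(a). $\square$

### 4.3 Optimality of the Rates and Tails of the Limit

**Proposition 4.1.** *Consider Model A, or Model T with Gaussian errors and $g=g_0$. Fix $x_0\in(0,1)$ and $a\in(0,1/2)$. There is $c>0$ such that, for large $n$, every estimator $\tilde f$ satisfies*

$$\sup_{\mathcal F_L}\mathbb P\big(|\tilde f(x_0)-f(x_0)|\ge c\delta_n\big)\ge c,$$

$$\sup_{\mathcal F_L}\mathbb P\Big(\sup_{[a,1-a]}|\tilde f-f|\ge c\delta_n(\log n)^{1/(3-2d)}\Big)\ge c .$$

*Proof.* Fix an integer $k>H$. Take $\varphi_0\in C_c^\infty(-1/2,1/2)$ with $\varphi_0(0)=1$, and let

$$\varphi=\sum_{j=0}^k(-1)^j\binom kj\varphi_0(\cdot-j).$$

For small $h$ with $\ell=nh$ an integer, put $f_0(t)=t$ and $f_{x,h}(t)=t+c_2h\,\varphi((t-x)/h)$. These functions belong to $\mathcal F_L$ if $c_2$ is small.

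Let $u$ be the sequence of samples of $f_{x,h}-f_0$. Its transform contains the factor $(1-e^{-\mathrm i\ell\lambda})^k$, so

$$|\hat u(\lambda)|\lesssim h\ell\,\min(1,\ell|\lambda|)^k(1+\ell|\lambda|)^{-2}.$$

The squared Mahalanobis distance between the two Gaussian laws is $\sigma_n^{-2}u^T(S^{(n)})^{-1}u$ in Model T and $\sigma_n^{-2}\|W^{(n)}u\|_2^2$ in Model A. By the Cauchy–Schwarz inequality and Parseval's identity, respectively, it is at most

$$\frac1{2\pi\sigma_n^2}\int\frac{|\hat u|^2}{g}\lesssim\frac{h^2\ell^{2H}}{\sigma_n^2}=\Big(\frac h{\delta_n}\Big)^{3-2d}.\tag{19}$$

The first assertion follows from the two-point bound with $h\asymp\delta_n$. For the second, take $h\sim c_3\delta_n(\log n)^{1/(3-2d)}$ with $c_3$ small, and take $\asymp1/h$ perturbations with disjoint supports in $[a,1-a]$. Their number is at least a power of $n$, and by (19) their Kullback–Leibler divergences are at most a small multiple of $\log n$. Fano's inequality completes the proof [17, Chapter 2]. $\square$

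*Proof of Theorem 4.1(c).* The upper bound on the tail follows from (13) and Theorem 4.2.

For the lower bound, use Gaussian Model T with $g=g_0=|1-e^{\mathrm i\lambda}|^{-2d}$. Fix a large $s$ and take $h\sim s\delta_n$. By (13), the event

$$E=\{\hat f(x_0)-x_0\ge c_2s\delta_n/2\}$$

has probability at least $1/2$ under $f_{x_0,h}$ for large $n$. By (19), the likelihood ratio has second moment at most $\exp(Cs^{3-2d})$ under $f_0$. The Cauchy–Schwarz inequality gives $\mathbb P_{f_0}(E)\ge\frac14\exp(-Cs^{3-2d})$. By Theorem 4.2 and the portmanteau theorem, the same lower bound holds for $\mathbb P(Z_d\ge c_2s/2)$. $\square$

## 5 Examples and Discussions

### 5.1 Examples

In each example, $f\in\mathcal F_L$ is differentiable at the interior point $x_0$.

**Example 1 (short memory).** For $d=0$, the working spectrum $g\equiv1$ gives Brunk's estimator. By [7], $Z_0$ is $4^{1/3}$ times a Chernoff variable. Corollary 4.1(b) shows that, under stationary invertible Gaussian ARMA errors, Brunk's estimator and the monotone maximum likelihood estimator differ at $x_0$ by $o_p(n^{-1/3})$.

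**Example 2 (long memory).** Under Gaussian ARFIMA errors with known covariance and $0<d<1/2$, the monotone maximum likelihood estimator satisfies

$$n^{\frac{1-2d}{3-2d}}\big(\hat f(x_0)-f(x_0)\big)\longrightarrow\big(\sigma^2f'(x_0)^{1-2d}\big)^{\frac1{3-2d}}Z_d .$$

The same limit is obtained with $g=|1-e^{\mathrm i\lambda}|^{-2d}$. The autoregressive and moving average coefficients are therefore not needed to compute an equivalent estimator.

**Example 3 (the classical Abel equation).** For $\beta=1/2$,

$$n^{1/4}\big(\hat f(x_0)-f(x_0)\big)\longrightarrow\big(\sigma f'(x_0)\big)^{1/2}Z_{-1/2},$$

and the interior uniform error is $O_p((\log n/n)^{1/4})$. The fit has $n$ unknowns and no penalty, so all regularization comes from the shape constraint.

**Example 4 (convex trends).** Suppose $y_i=F(i/n)+\sigma e_i$, where $F'=f$ and the errors are Gaussian ARFIMA of index $d'<1/2$. The slopes of the convex generalized least squares fit solve (1) for the data $nDy$. This is Model T with $d=d'-1$ and $\rho=1$, except that $\theta$ consists of cell averages of $f$. Theorems 3.2 and 4.2 use only the bounds on the increments of $\theta$ and the relation $\theta_i=f(i/n)+O(1/n)$, so they apply to these slopes. Independent errors correspond to $d=-1$, the case studied in [12].

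### 5.2 Discussions

The lower bound on the slope supplies the term $m_0|u|$ in Lemma 3.2, and the argument depends on it. Flat parts of $f$ and the endpoints of the interval are not covered. Unlike [15], we do not claim a Lipschitz bound that holds for all data vectors. Theorem 3.1 concerns data generated near a strictly increasing function, which is enough for the limit theory.

The parameter $d$ is assumed known, and Corollary 4.1(a) also uses $\sigma$. In Model A, $d$ is determined by the operator. In Model T, the effect of estimating it remains to be studied. We also do not compare the asymptotic variance under long memory with that of Brunk's estimator, whose limit is given in [2].

## 6 Conclusions

For functions with slopes bounded above and away from zero, monotone least squares in the two models considered here has an interior limit theory governed by the single exponent $d$. One energy inequality replaces the max-min formula. In discrete form it bounds the multipliers and gives the convergence rates. In continuous form it gives uniqueness for the limiting complementarity system. The resulting laws $Z_d$, $d<1/2$, place Chernoff's law and the slope limit of convex regression in a family indexed by a real parameter, which also describes estimation under long memory and Abel inversion.
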